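# THE MARTINGALE CONDITION FOR OPTIMAL SAVING: ITS LIMITS BEYOND DISCRETE TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** In discrete time the shadow prices of an optimal saving plan form a martingale under very general risks (Foldes, 1978a). We determine how far this conclusion survives other specifications of time. The setting is the one-good model with constant returns and non-random utility and discounting, and we consider optima whose welfare stays finite when consumption is slightly scaled down. In continuous time the martingale condition holds for all return processes if and only if utility passes an explicit integral test. Marginal utility proportional to $[\log\log(C+C_0)]^{\kappa}/C$ passes exactly when $|\kappa|\le 2$, and every utility bounded above or below fails. The condition holds for all utilities and all returns if and only if decision dates never accumulate from the left. Failure also occurs, on an explicit open set of parameters, with power utility and a standard model of stochastic volatility.

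## I. INTRODUCTION

Foldes (1978a) characterises optimal saving in discrete time by finite welfare, a transversality condition and a martingale condition. The last says that discounted marginal utility, multiplied by the compound return on capital, is a martingale. No independence, stationarity or Markov property is needed. His first footnote explains that the paper was prompted by a contrast with continuous time. There his proof breaks down, and a martingale is obtained only after the calendar is replaced by a random clock measuring the depletion of capital. The present paper locates the boundary between the two situations.

The model has one good and one investment with constant returns. Utility and discounting are non-random, while the return process and the information structure are arbitrary. We retain Foldes's finite supremum condition and his Assumption (i), under which a small proportional cut in optimal consumption leaves welfare finite. The transversality condition then always holds, so the martingale condition alone is at issue.

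The main result concerns continuous time. Let $u$ be marginal utility, and let $\Gamma(s)$ be the factor by which $Cu(C)$ varies over those consumption levels $C$ at which a suitably defined elasticity of utility is at least $e^{-s}$. (The definition involves the size of the cut in Assumption (i), and the test is to be applied for every size.) Then optimal shadow prices form a martingale for all return processes if and only if
$$\int_0^\infty \frac{ds}{\sqrt{\Gamma(s)}}=\infty .$$
Logarithmic utility passes, and all other power utilities fail. One might expect the dividing line to be whether $Cu(C)$ stays between positive constants, but this is not so. The product may grow like $(\log\log C)^2$, or decay like its reciprocal, and the exponent 2 cannot be raised. When the test fails, the expected shadow price can lose all but an arbitrarily small fraction of its initial value.

The test has an economic reading. A shadow price loses expectation through increasingly improbable histories in which capital is run down increasingly fast. The requirement of finite welfare limits how extreme consumption can be when capital has fallen by the factor $e^{-s}$. This in turn limits the speed of further depletion, on average, to the order of $\sqrt{\Gamma(s)}$. The integral thus measures the least time in which such histories could exhaust the capital.

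Three further results complete the picture.

- If a bounded exogenous income is admitted in continuous time, no utility function guarantees the martingale condition, even when capital stays positive.
- The discrete-time conclusion extends, for all utilities and returns, to exactly those sets of dates which have no finite point of accumulation from the left.
- Let variance follow a GARCH diffusion and let relative risk aversion be a constant above one. Under two sign restrictions which make the problem well posed, negative correlation between variance and returns turns the Euler equation into a strict inequality over every interval of time.

The closest earlier work is Foldes (1978b, 1990, 2000), which establishes the local martingale property and the time change. Theorem 1 below is a version of that theory and is not claimed as new. Nor is the mere possibility that a dual variable fails to be a martingale. Kramkov and Schachermayer (1999) give examples in portfolio choice, and Kramkov and Weston (2016) give a sharp sufficient condition on the market which excludes them. In those terminal-wealth problems, however, the product of the dual variable and the return on the optimal portfolio is always a martingale, and it is this product which corresponds to our shadow price. For consumption problems, Monoyios (2022) shows that deflated wealth plus accumulated deflated consumption is a uniformly integrable martingale. That process is $M$ below, and it remains a martingale in our counterexamples. Abi Jaber et al. (2026) treat very general stochastic volatility, under a standing assumption that a related stochastic exponential is a martingale. To our knowledge, the necessary and sufficient conditions in Theorems 2, 3 and 4 are new.

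Section II sets out a model covering both discrete and continuous time, and Section III collects the first-order conditions. Section IV proves the integral test. Section V treats general sets of dates, and Section VI stochastic volatility.

## II. THE MODEL

Time and discounting are described together by a *clock*, meaning a probability measure $\mu$ on $[0,\infty)$ with unbounded support (compare Mostovyi, 2015). We speak of *continuous time* when $\mu$ has no atoms.

A *utility function* $U$ is increasing, strictly concave and continuously differentiable on $(0,\infty)$, with derivative $u$ satisfying $u(0+)=\infty$. Values at zero are defined as limits. We fix origin and scale by $U(1)=0$ and $u(1)=1$, and write
$$g(C)=Cu(C).$$
*Power utility* means $U(C)=(C^{p}-1)/p$ with $p=1-\gamma$, $\gamma>0$ and $\gamma\ne1$.

An *economy* consists of a probability space, a filtration $(\mathcal A_t)$ satisfying the usual conditions with $\mathcal A_0$ trivial, and a positive adapted process $R$ which is right-continuous with left limits. We write $E^t$ for expectation given $\mathcal A_t$. Applied to processes, the terms "a.e." and "integrable" refer to $P\otimes\mu$.

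A *plan* is a finite, non-negative optional process $c$ such that $\int (c/R)\,d\mu\le1$ a.s. Its reduced consumption, reduced capital and welfare are
$$x=c/R,\qquad K_t=1-\int_{[0,t)}x\,d\mu,\qquad \phi(c)=E\int U(c)\,d\mu. \tag{1}$$
We consider only economies in which $U(c)^+$ is integrable for every plan.

To recover the usual formulation, take an endowment $W$, discount factors $q_t$ and a compound return $r_t$, and put $R_t=Wq_tr_t$. The choice $\mu\{t\}=q_t$ for $t=0,1,\dots$ gives the constant-returns case of Foldes (1978a). The choice $d\mu=q_t\,dt$ gives its continuous-time counterpart, with budget $\int (c_t/r_t)\,dt\le W$.

A plan $c$ is a *regular optimum* if it maximises $\phi$ and
$$\phi(\alpha c)>-\infty\quad\text{for some }\alpha\in(0,1). \tag{2}$$
This combines Foldes's finite supremum condition with his Assumption (i). By strict concavity, such a plan is unique a.e. Its *shadow price* is
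$$y=Ru(c),\qquad\text{so that } yx=g(c)\text{ where }c>0. \tag{3}$$
The *martingale condition* holds if $y$ agrees a.e. with a martingale. The pair $(U,\mu)$ has the *martingale property* if this condition holds at every regular optimum of every economy.

## III. DIRECTIONAL DERIVATIVES

Let $c$ be a regular optimum, with $\alpha$ as in (2). The process
$$\Lambda=[U(c)-U(\alpha c)]/(1-\alpha)$$
is integrable. Concavity gives $g(c)\le\Lambda$ where $c>0$, and
$$|U((1+\epsilon)c)-U(c)|\le|\epsilon|\Lambda\qquad\text{for }|\epsilon|\le1-\alpha. \tag{4}$$

Let $c'$ be another plan, with reduced consumption $x'$. For $0<\epsilon\le1-\alpha$, the quotients $[U(c+\epsilon(c'-c))-U(c)]/\epsilon$ are at least $-\Lambda$, and they increase as $\epsilon\downarrow0$. Optimality and monotone convergence yield $E\int u(c)(c'-c)\,d\mu\le0$.

Taking $c'=R$ shows that $c>0$ a.e., and we alter $c$ on a null set to make it positive everywhere. Since $\mu$ has unbounded support, a.s. $K_t>0$ for all finite $t$. Writing $G=g(c)$, we also have
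$$E\int yx'\,d\mu\le E\int G\,d\mu<\infty\qquad\text{for every plan }c'. \tag{5}$$

Next we use a variation which is feasible in both directions. Let $\theta$ be optional with $|\theta|\le1$, and put
$$\Psi_t=\int_{[0,t]}\theta x\,d\mu,\qquad c^\epsilon=c\,[1+\epsilon(\theta K-\Psi)],\qquad |\epsilon|\le(1-\alpha)/2 .$$
Fubini's theorem gives $\int x(\theta K-\Psi)\,d\mu=K_\infty\Psi_\infty$. So $c^\epsilon$ leaves unspent the amount $K_\infty(1-\epsilon\Psi_\infty)\ge0$, and is a plan. Since $|\theta K-\Psi|\le2$, (4) allows us to differentiate $\phi(c^\epsilon)$ at zero under the integral. Define
$$M_t=E^t\int G\,d\mu,\qquad J_t=M_t-\int_{[0,t)}G\,d\mu=E^t\int_{[t,\infty)}G\,d\mu, \tag{6}$$
with $M$ right-continuous. Fubini's theorem and optional projection give
$$0=E\int G(\theta K-\Psi)\,d\mu=E\int\theta x\,(yK-J)\,d\mu .$$
Choosing $\theta=\operatorname{sign}(yK-J)$, we find that $y$ agrees a.e. with
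$$Y=J/K. \tag{7}$$
In particular $E[Y_tK_t]=EJ_t\to0$, which is the transversality condition.

Now suppose time is continuous. Define the depletion of capital and its passage times by
$$S_t=-\log K_t,\qquad \tau_s=\inf\{t:S_t\ge s\}.$$
Then $\tau_s\uparrow\infty$ a.s. as $s\to\infty$, and
$$Y=e^SJ,\qquad dS=(x/K)\,d\mu=(G/J)\,d\mu. \tag{8}$$
The product rule gives $dY=dM/K$, so $Y$ is a local martingale.¹ When stopped at $\tau_s$ it lies between $0$ and $e^sM_{t\wedge\tau_s}$, and is therefore a uniformly integrable martingale.

In the opposite direction, let $c>0$ be a plan with $U(c)$ integrable. Suppose that $Ru(c)$ agrees a.e. with a non-negative right-continuous supermartingale $Y$, and that
$$E\int g(c)\,d\mu=Y_0. \tag{9}$$
For any plan $c'$, put $\sigma_a=\inf\{t:\int_{[0,t]}x'\,d\mu>a\}$. Optional stopping gives
$$E\int Yx'\,d\mu=\int_0^1E[Y_{\sigma_a};\sigma_a<\infty]\,da\le Y_0 .$$
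Since $U(c')\le U(c)+Yx'-g(c)$ a.e., the process $U(c')^+$ is integrable and $\phi(c')\le\phi(c)$. We have proved the following.

**Theorem 1.** *(a) A regular optimum satisfies (5), and its shadow price agrees a.e. with $Y=J/K$. In continuous time, $Y$ stopped at any $\tau_s$ is a uniformly integrable martingale.*

*(b) A positive plan with $U(c)$ integrable is optimal if $Ru(c)$ agrees a.e. with a non-negative right-continuous supermartingale satisfying (9).*

¹ The formula $J=YK$ is the multiplicative decomposition of the supermartingale $J$, in the sense of Itô and Watanabe (1965).

## IV. MARTINGALE CONDITIONS

For $\alpha\in(0,1)$, we measure the size of utility by
$$H(C)=\begin{cases}U(\alpha C)/U(\alpha),&0<C\le1,\\ \max\{1,U(C)\},&C\ge1.\end{cases}$$
This function is continuous, has its minimum $H(1)=1$, and is monotone on each side of $1$. It satisfies
$$-|U(\alpha)|H(C)\le U(\alpha C)\le U(C)\le H(C)\le1+|U(C)|+|U(\alpha C)/U(\alpha)|.$$
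Thus, for a positive plan, $H(c)$ is integrable exactly when $U(c)$ and $U(\alpha c)$ are. In that case $g(c)$ is integrable too.

The ratio $g/H$ is the elasticity mentioned in the Introduction. For $s\ge0$, put
$$D(s)=\{C:H(C)\le e^sg(C)\},\qquad g_-(s)=\inf_{D(s)}g,\qquad g_+(s)=\sup_{D(s)}g,\qquad \Gamma_\alpha(s)=\frac{g_+(s)}{g_-(s)}. \tag{10}$$
The sets $D(s)$ grow with $s$ and contain $1$. Hence $e^{-s}\le g_-(s)\le1\le g_+(s)$, and $\Gamma_\alpha$ is non-decreasing with values in $[1,\infty]$.

We shall need the inequality
$$g_-(s)\le\max\{g(C),\,e^{-s}H(C)\}\qquad\text{for all }C>0. \tag{11}$$
It is obvious if $C\in D(s)$. Otherwise, continuity provides $C'$ between $1$ and $C$ with $g(C')=e^{-s}H(C')$. Then $C'\in D(s)$ and $H(C')\le H(C)$, which proves (11). Applying (11) to the points of $D(s+1)$ gives
$$g_-(s)\le e\,g_-(s+1). \tag{12}$$

**Theorem 2.** *Let $\mu$ have no atoms. Then $(U,\mu)$ has the martingale property if and only if*
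$$\int_0^\infty\Gamma_\alpha(s)^{-1/2}\,ds=\infty\qquad\text{for every }\alpha\in(0,1). \tag{13}$$
*If (13) fails, then for each $\epsilon\in(0,1)$ there are a date $T$ with $0<\mu[0,T)\le\epsilon$ and an economy with a regular optimum such that*
$$Ey_t=y_0\quad(t<T),\qquad Ey_t\le\epsilon y_0\quad(t\ge T).$$
*Every path of $R$ in this economy is a step function with finitely many jumps.*

*Proof of sufficiency.* Take a regular optimum, with $\alpha$ as in (2). The process $Y$ is a non-negative local martingale, hence a supermartingale. It is therefore enough to show that $d=Y_0-EY_T$ vanishes for each $T$.

[1] By Theorem 1(a), for every $s$,
$$E[Y_{\tau_s};\tau_s\le T]=Y_0-E[Y_T;\tau_s>T]\ge d.$$
The change of variable $s=S_t$ then gives
$$d\int_0^\infty\Gamma_\alpha(2s)^{-1/2}\,ds\le E\int_0^TY\,\Gamma_\alpha(2S)^{-1/2}\,dS. \tag{14}$$
We show that the right side is finite. Where $c\in D(2S)$ we have $G\le g_+(2S)$, so the arithmetic–geometric mean inequality yields, a.e.,
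$$\Gamma_\alpha(2S)^{-1/2}\le\frac12\,\frac JG+\frac12\,\frac{g_-(2S)}J+I\{c\notin D(2S)\}. \tag{15}$$
Each of the three terms will be integrated against $Y\,dS$.

[2] For the first term, (8) gives
$$E\int_0^TY\,\frac JG\,dS=E\int_0^TY\,d\mu\le Y_0 .$$

[3] For the second, put $Q=\mu[T,\infty)>0$ and $L=E^T\int_T^\infty H(c)\,d\mu$. Apply (11) to consumption after $T$, integrate, and condition on $\mathcal A_T$. For each $s$ this gives
$$Q\,g_-(2s)\le J_T+e^{-2s}L\quad\text{a.s.}$$
Since $Y/J=e^S$, it follows that
$$Q\,E\int_0^TY\,\frac{g_-(2S)}J\,dS=Q\,E\int_0^{S_T}e^sg_-(2s)\,ds\le E\big[e^{S_T}J_T+L\big]\le Y_0+EL<\infty .$$

[4] Where $c\notin D(2S)$ we have $G<e^{-2S}H(c)$. As $Y\,dS=e^SG\,d\mu$, the third term contributes at most $E\int H(c)\,d\mu<\infty$.

The right side of (14) is thus finite, and (13) forces $d=0$. ∎

For necessity we first prescribe consumption and then find returns which make it optimal. The construction is stated for an arbitrary clock, since it will be used again.

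**Lemma.** *Fix $U$, $\mu$ and $\alpha$. Let $0=t_0<t_1<\cdots$ increase to $T<\infty$, with $m_n=\mu[t_n,t_{n+1})>0$. Let $1=\pi_0>\pi_1>\cdots$ decrease to zero, and let $a_n,b_n>0$ satisfy*
$$\sum_n\pi_n\,[m_nH(a_n)+H(b_n)]<\infty,\qquad \sum_n\frac{\pi_n\,g(b_n)}{\pi_{n+1}m_{n+1}\,g(a_{n+1})}\le\epsilon<1. \tag{16}$$
*Then some economy has a regular optimum whose shadow price $Y$ is a local martingale, with $EY_t=Y_0$ for $t<T$ and $EY_t\le\epsilon Y_0$ for $t\ge T$. In particular the martingale condition fails. Every path of $R$ is a step function with finitely many jumps.*

*Proof.* Let $N$ be a random non-negative integer with $P(N\ge n)=\pi_n$. During $[t_n,t_{n+1})$ the saver knows $\min(N,n)$, and from $T$ onwards she knows $N$. This filtration is right-continuous. Put $Q_n=\mu[t_n,\infty)$ and
$$w_n=\pi_nm_ng(a_n),\qquad z_n=(\pi_n-\pi_{n+1})Q_{n+1}g(b_n),\qquad Z_n=\sum_{j\ge n}(w_j+z_j).$$
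The sums are finite by (16), because $g$ is at most a constant multiple of $H$. Let $k_0=1$ and $k_{n+1}=k_n(Z_n-w_n)/Z_n$. Define
$$(c_t,Y_t)=\begin{cases}\big(a_n,\ Z_n/(\pi_nk_n)\big),&t_n\le t<t_{n+1},\ n\le N,\\[2pt] \big(b_N,\ Q_{N+1}g(b_N)/k_{N+1}\big),&t\ge t_{N+1},\end{cases}$$
and set $R=Y/u(c)$. These processes are adapted, and their paths are step functions with finitely many jumps.

Reduced consumption is $x=g(c)/Y$. For $n\le N$, its integral over $[t_n,t_{n+1})$ is $w_nk_n/Z_n=k_n-k_{n+1}$. Its integral over $[t_{N+1},\infty)$ is $k_{N+1}$. The total is $1$, so $c$ is a plan.

The identity
$$\frac{Z_n}{k_n}=\frac{Z_{n+1}}{k_{n+1}}+\frac{z_n}{k_{n+1}} \tag{17}$$
says that the jump of $Y$ at $t_{n+1}$ has conditional mean zero. Hence each process $Y_{t\wedge t_n}$ is a martingale, and $EY_t=Y_0$ for $t<T$. The same process is obtained by stopping $Y$ at $t_n$ on $\{N\ge n\}$ and never otherwise. These stopping times increase to infinity, so $Y$ is a positive local martingale.

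Furthermore $E\int g(c)\,d\mu=Z_0=Y_0$, and $H(c)$ is integrable by (16). By Theorem 1(b), $c$ is a regular optimum.

Finally, (17) gives $Z_n/k_n\le Z_0$. Therefore, for $t\ge T$,
$$EY_t=\sum_n\frac{z_n}{k_{n+1}}=\sum_n\frac{Z_n}{k_n}\,\frac{z_n}{Z_n-w_n}\le Z_0\sum_n\frac{\pi_ng(b_n)}{w_{n+1}}\le\epsilon Y_0 .$$
Both $[0,T)$ and $[T,\infty)$ have positive $\mu$-measure, so $Y$ cannot agree a.e. with a martingale. ∎

*Proof of necessity.* Suppose the integral in (13) is finite for some $\alpha$. By monotonicity, $\sum_n\Gamma_\alpha(n)^{-1/2}<\infty$.

[1] Choose $a_n,b_n\in D(n)$ with
$$g(b_n)\le2g_-(n),\qquad g(a_n)\ge\min\{g_+(n)/2,\ 4^n\}.$$
Since the sets $D(n)$ grow, we may take $g(a_n)$ non-decreasing. Put
$$m_n=\sqrt{g(b_n)/g(a_n)} .$$
Then $m_n\le2\Gamma_\alpha(n)^{-1/2}+2^{1-n}$. Hence there is $n_0$ with $\sum_{n\ge n_0}m_n\le\epsilon/5$.

[2] For $n\ge n_0$, let
$$\pi_n=\frac{A\,5^{-n}}{\sqrt{g(a_n)g(b_n)}},$$
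with $A$ chosen so that $\pi_{n_0}=1$. By (12), $g(b_n)\le2e\,g(b_{n+1})$. Thus $\pi_{n+1}/\pi_n\le\sqrt{2e}/5<1/2$, and $\pi_n$ decreases to zero.

[3] We have
$$\pi_nm_ng(a_n)=A5^{-n},\qquad \pi_ng(b_n)=A5^{-n}m_n .$$
Because $H\le e^ng$ on $D(n)$, the first series in (16) is at most $2A\sum(e/5)^n$. The second equals $5\sum_{n\ge n_0}m_n\le\epsilon$.

[4] Renumber the sequences so that $n_0$ becomes $0$. Since $\mu$ has no atoms and $\sum m_n<1$, there are dates $0=t_0<t_1<\cdots$ with $\mu[t_n,t_{n+1})=m_n$, and their limit $T$ is finite. The Lemma now gives all the remaining assertions. ∎

**Corollary.** *Let $\mu$ have no atoms.*

*(a) If $U$ is bounded above or bounded below, the martingale property fails. This covers every power utility.*

*(b) Let $u(C)$ be proportional to $[\log\log(C+C_0)]^{\kappa}/C$, where $\kappa$ is real and $C_0>e$ is large enough to make $u$ decreasing. Then the martingale property holds if and only if $|\kappa|\le2$.*

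*Proof.* (a) On the side of $1$ where $U$ is bounded, $H$ is bounded and $\int g(C)\,dC/C$ is finite, so $g$ has infimum zero there. By (11), $g_-(s)=O(e^{-s})$. Since $\Gamma_\alpha\ge1/g_-$, the integral in (13) converges.

(b) The function $g$ is monotone and has a positive limit at zero, and $U(C)\sim g(C)\log C$ at infinity. Hence $H/g$ lies between positive multiples of $1+|\log C|$. For some $B>1$ and all large $s$, it follows that
$$\{|\log C|\le e^s/B\}\subset D(s)\subset\{|\log C|\le Be^s\}.$$
So $\Gamma_\alpha(s)$ lies between positive multiples of $s^{|\kappa|}$ for large $s$, and (13) holds exactly when $|\kappa|\le2$. ∎

Relative risk aversion tends to one at both zero and infinity for every function in (b). Its limiting values therefore cannot decide the question.

*Extension.* Foldes (1978a) also allows an exogenous income. In continuous time this destroys the martingale property for every $U$, including the logarithm. With income $\iota$, the constraint on a plan $c'$ becomes
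$$K'_t=1+\int_0^t\frac{\iota-c'}R\,d\mu\ge0\qquad\text{for all }t.$$

First apply the Lemma to an auxiliary power utility, with
$$m_n=2^{-n-5},\qquad\pi_n=4^{-n},\qquad g(a_n)=1,\qquad g(b_n)=m_n^2 .$$
For power utility, $g$ takes every positive value and $H$ is at most a constant multiple of $1+g$, so (16) holds with $\epsilon=1/2$. We obtain a positive local martingale $Y$ which agrees a.e. with no martingale. We also obtain a process $0<G\le1$ with $\int(G/Y)\,d\mu=1$ and $E\int G\,d\mu=Y_0$.

Now take any $U$, and set $R=Y$ and $\iota=1-G$. The constant plan $c=1$ keeps capital positive at all times, and its shadow price is $Y$. For any feasible $c'$, the process
$$YK'+\int_0^{\cdot}(c'-\iota)\,d\mu=Y_0+\int_0^{\cdot}K'\,dY$$
is a local martingale bounded below by $-1$, hence a supermartingale. Therefore $E\int c'\,d\mu\le Y_0+E\int\iota\,d\mu=1$. Since $U(C)\le C-1$, the constant plan is optimal, and it plainly satisfies (2).

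## V. GENERAL SETS OF DATES

Call a clock *left-discrete* if each $t>0$ is preceded by an interval $(t-\epsilon,t)$ of measure zero. The integers qualify, and so does a schedule to which the dates $1+1/n$ have been added. A schedule containing the dates $1-1/n$ does not.

**Theorem 3.** *If $\mu$ is left-discrete, then $(U,\mu)$ has the martingale property for every utility function $U$. Otherwise the property fails for every power utility.*

*Proof.* [1] Let $\mu$ be left-discrete. Each positive point of its support is the right end of a gap, so the support is countable and $\mu$ is carried by its atoms. There is no bounded, strictly increasing infinite sequence of atoms. Hence every non-empty bounded set of atoms has a greatest element.

Take a regular optimum and an atom $t$. Applying (5) to the plan which consumes everything at $t$ gives $Ey_t<\infty$. Suppose that $y_s=E^sy_t$ fails for some atom $s<t$, and let $s$ be the greatest such atom. Then $y_{s'}=E^{s'}y_t$ at all atoms $s'\in(s,t)$. By (6) and (7),
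$$y_sK_s-y_sx_s\mu\{s\}=E^s\Big[\int_{(s,t)}yx\,d\mu+y_tK_t\Big]=E^s\Big[y_t\Big(\int_{(s,t)}x\,d\mu+K_t\Big)\Big].$$
The inner bracket equals $K_s-x_s\mu\{s\}$, which is positive and $\mathcal A_s$-measurable. Cancelling it gives $y_s=E^sy_t$, a contradiction.

So $y$ is a martingale along the atoms. These are unbounded, and conditional expectation extends it to a martingale on $[0,\infty)$.

[2] If $\mu$ is not left-discrete, there are dates $0=t_0<t_1<\cdots$ with a finite limit and with every $m_n=\mu[t_n,t_{n+1})$ positive. For power utility and $\epsilon\in(0,1)$, choose
$$\pi_n=2^{-n},\qquad g(a_n)=1/m_n,\qquad g(b_n)=\epsilon\,2^{-n-2}.$$
The first series in (16) converges because $H$ is at most a constant multiple of $1+g$. The second equals $\epsilon$, so the Lemma applies. ∎

For clocks which have atoms but are not left-discrete, we do not determine exactly which utilities retain the property.

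## VI. STOCHASTIC VOLATILITY

The preceding counterexamples were designed for the purpose. We now turn to a familiar time-homogeneous model. Let $d\mu=\delta e^{-\delta t}dt$ and $R_t=W\delta e^{-\delta t}r_t$, where $r_0=1$ and
$$\frac{dr}{r}=(i+\ell v)\,dt+\sqrt v\,dB,\qquad dv=\beta(\bar v-v)\,dt+\nu v\,dB'. \tag{18}$$
Here $\delta,\beta,\bar v,\nu,v_0$ are positive, and $B,B'$ are Brownian motions with correlation $\rho$. The variance $v$ is the GARCH diffusion of Nelson (1990). It solves a linear equation and stays in $(0,\infty)$.

Take power utility, with $p=1-\gamma$. If variance were frozen at $v$, the optimal propensity to consume would be
$$\eta(v)=\big[\delta+(\gamma-1)i+(\gamma-1)(\ell-\gamma/2)\,v\big]/\gamma .$$
We assume that both coefficients are positive:
$$\delta+(\gamma-1)i>0,\qquad(\gamma-1)(\ell-\gamma/2)>0. \tag{19}$$

**Theorem 4.** *Under (18) and (19) there is a regular optimum, with a continuous shadow price $y$. If $(\gamma-1)\rho\ge0$, then $y$ is a martingale. If $(\gamma-1)\rho<0$, then $Ey_t\to0$ as $t\to\infty$, and for all $s<t$,*
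$$E^s\Big[e^{-\delta(t-s)}\Big(\frac{c_t}{c_s}\Big)^{-\gamma}\frac{r_t}{r_s}\Big]<1\quad\text{a.s.} \tag{20}$$

The proof uses two known devices. Lower and upper solutions for the consumption equation are used by Guasoni and Wang (2020) and by Gutekunst, Herdegen and Hobson (2025). The link between loss of expectation and explosion of an auxiliary variance process is used by Sin (1998). The additional point here is that the candidate plan remains optimal when this process explodes.

We also use Feller's test (Karatzas and Shreve, 1991, Section 5.5.C). For a non-degenerate diffusion on $(0,\infty)$ with variance coefficient $\sigma^2$ and scale density $\psi$, suppose that $\int_0^1\psi=\infty$. Then the diffusion a.s. explodes to $+\infty$ in finite time if
$$\int_1^\infty\psi(z)\int_1^z\frac{dw}{\sigma^2(w)\psi(w)}\,dz \tag{21}$$
is finite, and a.s. does not explode otherwise.

*Proof.* [1] Put $f(v)=\beta(\bar v-v)+p\rho\nu v^{3/2}$. We seek a positive solution on $(0,\infty)$ of
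$$\tfrac12\nu^2v^2h''+fh'-\gamma\eta h+\gamma h^{1-1/\gamma}=0. \tag{22}$$
At $h=[a(j+v)]^{-\gamma}$, with $a>0$ and $j\ge1$, the left side equals $\gamma h\,[e_j-\eta+a(j+v)]$, where
$$e_j(v)=\frac{(\gamma+1)\nu^2v^2}{2(j+v)^2}-\frac{f(v)}{j+v}.$$
Now $|e_j(v)|$ is at most a constant, independent of $j$, times $j^{-1/2}(1+v)$. By (19) we can fix $j$ so that $|e_j|\le\eta/2$. The left side of (22) is then non-negative everywhere for large $a$, and non-positive everywhere for small $a$.

We thus have a lower solution lying below an upper solution. The equation is linear in $h'$, so on each compact interval it has a solution between the two (De Coster and Habets, 2006). The first and second derivatives of these solutions are locally uniformly bounded, and a diagonal argument gives a solution $h$ on $(0,\infty)$. The function $\lambda=h^{-1/\gamma}$ lies between positive multiples of $1+v$.

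[2] Consume the fraction $\lambda(v_t)$ of capital per unit of time, so that
$$K_t=\exp\Big(-\int_0^t\lambda(v_s)\,ds\Big),\qquad c_t=\lambda(v_t)\,Wr_tK_t .$$
This is a plan, and $y=Ru(c)$ is a constant multiple of $e^{-\delta t}r^ph(v)K^{-\gamma}$. Itô's formula and (22) give
$$dy/y=p\sqrt v\,dB+\nu v\,(h'/h)(v)\,dB'.$$
Thus $y$ is a positive local martingale.

[3] Let $\hat P_v$ be the law of the diffusion started at $v$ with drift $f+\nu^2v^2h'/h$ and variance coefficient $\nu^2v^2$. Let $\zeta$ be its explosion time. Apply Girsanov's theorem up to the exit time of $v$ from $(1/n,n)$, where the coefficients are bounded and Lipschitz, and let $n\to\infty$. For every non-negative functional $\Phi$ of the variance path on $[0,t]$, this gives
$$E[y_t\Phi]=y_0\,\hat E_{v_0}[\Phi;\,t<\zeta].$$
Using the Markov property, and then the choice $\Phi=\lambda(v_t)K_t$, we obtain
$$E^sy_t=y_s\,\hat P_{v_s}(\zeta>t-s),\qquad E\int g(c)\,d\mu=y_0\,\hat E_{v_0}\Big[1-\exp\Big(-\int_0^\zeta\lambda(v_t)\,dt\Big)\Big]. \tag{23}$$

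[4] The scale density of the auxiliary diffusion is
$$\psi(v)=h(v)^{-2}\,v^{2\beta/\nu^2}\exp\Big(\frac{2\beta\bar v}{\nu^2v}-\frac{4p\rho}{\nu}\sqrt v\Big).$$
By [1], $h^{-2}$ is comparable to $(1+v)^{2\gamma}$, so $\int_0^1\psi=\infty$.

If $p\rho\le0$, then $\int_1^\infty\psi=\infty$. Hence (21) is infinite and $\zeta=\infty$ a.s. As $\lambda$ is bounded away from zero, $\int_0^\zeta\lambda\,dt=\infty$.

If $p\rho>0$, the outer integrand in (21) is comparable to $z^{-3/2}$ at infinity, so $\zeta<\infty$ a.s. Now run the same diffusion on the clock $\int\lambda(v_t)\,dt$. The scale density is unchanged, the variance coefficient is divided by $\lambda$, and the lifetime becomes $\int_0^\zeta\lambda\,dt$. The outer integrand in (21) becomes comparable to $z^{-1/2}$, so the new lifetime is a.s. infinite.

In both cases (23) yields (9). Since $U=(g-1)/p$, both $U(c)$ and $U(\alpha c)$ are integrable. By Theorem 1(b), $c$ is a regular optimum.

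[5] If $p\rho\le0$, (23) shows that $y$ is a martingale. If $p\rho>0$, it shows that $Ey_t\to0$, and (20) will follow once $\hat P_v(\zeta\le t)>0$ for all $v,t>0$.

The passage times to the levels $n$ increase to $\zeta<\infty$. By the strong Markov property, there is therefore a level $n>v$ from which explosion occurs within time $t/2$ with positive probability. A non-degenerate diffusion started at $v$ reaches $n$ within time $t/2$ with positive probability. Combining the two events proves the claim. ∎

Thus, under (19), with $\gamma>1$ and $\rho<0$, an exactly optimising saver violates the usual Euler equation at every sampling interval. At a regular optimum of the discrete-time model with the same returns, that equation holds exactly, however short the period.
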